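# A Sharp log² Complexity Bound for the Adaptive Iteratively Reweighted ℓ₁ Algorithm on Generic Elastic ℓ_q Regularization Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a quantitative analysis of the adaptive iteratively reweighted ℓ₁ algorithm (A-IRL1 algorithm) for elastic ℓ_q regularization. Zhang and Ye proved, without a rate, that it converges for rational $q$ when the smoothing parameter has a positive limit. For every real $q\in(0,1)$ we show that the algorithm either stops or converges, with an error bounded by a negative power of the number of reductions of the smoothing parameter. For almost all data and all but finitely many values of the update constant, every infinite run has only $O(\log^2(1/\delta))$ iterations with residual above $\delta$, unless the smoothing parameter settles at one of finitely many exceptional values. For a given starting point, this exception is absent for almost all parameters. On an open set of data, suitable starting points attain the order $\log^2(1/\delta)$, and others give arbitrarily slow convergence to a nondegenerate critical point. On another open set of data, an open set of starting points is attracted to a strict saddle.

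## Keywords

Compressed Sensing, Elastic ℓ_q Minimization, Adaptive Smoothing, Convergence Rate, Iteration Complexity

## 1. Introduction

Compressed sensing seeks a sparse vector that is consistent with a few linear measurements [1] [2]. Given $A\in\mathbb R^{m\times N}$ and $b\in\mathbb R^m$, the ideal model is

$$\min_{x\in\mathbb R^N}\|x\|_0\quad\text{subject to}\quad Ax=b. \tag{1}$$

A common substitute replaces $\|x\|_0$ by $\|x\|_q^q$ with $0<q<1$ and penalizes the constraint. Adding the quadratic term of the elastic net [3] and smoothing the penalty gives the relaxed elastic ℓ_q problem

$$\min_{x\in\mathbb R^N}L(x,\varepsilon)=\frac12\|Ax-b\|^2+\lambda_1\sum_{i=1}^N(|x_i|+\varepsilon)^q+\lambda_2\|x\|^2,\qquad \lambda_1,\lambda_2>0. \tag{2}$$

The A-IRL1 algorithm of Zhang and Ye [4] applies reweighted ℓ₁ minimization [5] to (2). It changes $\varepsilon$ by the rule of [6] [7],

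$$\varepsilon_{k+1}=\min\{\varepsilon_k,\ \alpha\rho(x^{k+1})\}, \tag{3}$$

where $\rho(x)$ is the $(s+1)$-th largest of the numbers $|x_i|$. Theorem 1 of [4] states that if $q$ is rational and $\varepsilon_k\to\varepsilon_*>0$, then the iterates converge to a critical point of $L(\cdot,\varepsilon_*)$. It gives no rate. The descent inequality of [4] yields only $O(\delta^{-2})$ iterations with residual above $\delta$.

More is known when the smoothing is prescribed in advance. For fixed $\varepsilon$, convergence was studied in [8] [9], and the Kurdyka-Łojasiewicz method [10] gives linear or polynomial rates. Wang, Zeng and Wang [11] obtained such rates for a proximal variant in which $\varepsilon_k$ decreases geometrically to zero. Bai, Hu, Wang and Yang [12] proved that damped variants avoid strict saddles from random starting points.

These results do not cover (3), which feeds the iterate back into the objective. For reweighted least squares with this rule, local rates are known under sparse recovery conditions [6] [7], and examples of failed recovery appear in [13]. The recent global rate analysis [14] explicitly leaves out the matrix analogue of (3). We know of no earlier rate for A-IRL1.

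In this paper we prove the following for every real $q\in(0,1)$.

- Every run stops or converges, and after $n$ reductions of $\varepsilon_k$ the error is $O(n^{-\gamma})$ for some $\gamma>0$ (Theorem 1).
- If the limit satisfies strict complementarity and has a nonsingular Hessian on its support, the number of iterations with residual above $\delta$ is $O(\log^2(1/\delta))$ or $O(\delta^{-1+1/\nu})$, according to an integer $\nu$ attached to the limit (Theorem 2).
- For almost all data and all but finitely many $\alpha$, the $\log^2$ bound holds for every infinite run, unless $\varepsilon_k$ settles at one of finitely many exceptional values. For a given starting point, that exception is absent for almost all parameters (Theorem 3).
- On an open set of data, some runs need order $\log^2(1/\delta)$ iterations, and others converge more slowly than any prescribed sequence. On another open set, a strict saddle attracts an open set of starting points (Theorem 4).

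The qualitative part of Theorem 1 is preparatory. Our contribution is the rate theory for rule (3) and its sharpness. Theorem 4 shows in particular that the rates and the saddle avoidance known for prescribed smoothing fail for this rule.

Section 2 states the algorithm and fixes notation. Section 3 contains the results and their proofs, and Section 4 concludes.

## 2. The A-IRL1 Algorithm for Elastic ℓ_q Regularization

Throughout, $q,\alpha\in(0,1)$ are real and $0\le s<N$ is an integer. The norm $\|\cdot\|$ is Euclidean, and products and powers of vectors are taken entrywise. The function $\rho$ is 1-Lipschitz. Put

$$H=A^TA+2\lambda_2I,\qquad g(x)=Hx-A^Tb,\qquad w(x,\varepsilon)=q(|x|+\varepsilon\mathbf 1)^{q-1},$$

$$T(x,\varepsilon)=\arg\min_{y\in\mathbb R^N}\Big\{\frac12\|Ay-b\|^2+\lambda_1\sum_iw_i(x,\varepsilon)|y_i|+\lambda_2\|y\|^2\Big\}. \tag{4}$$

The minimizer is unique, and it is a continuous semialgebraic function of the weights.

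> **Algorithm 1** (A-IRL1 [4]).
> Input: $A,b,s,q,\lambda_1,\lambda_2,\alpha$ and $x^0$. Set $\varepsilon_0=1$.
> For $k=0,1,2,\dots$
> 1. Compute $x^{k+1}=T(x^k,\varepsilon_k)$.
> 2. Compute $\varepsilon_{k+1}$ by (3).
> 3. If $\varepsilon_{k+1}=0$, stop and return the $s$-sparse vector $x^{k+1}$.

In [4] the starting point is *feasible*, meaning $Ax^0=b$. Our upper bounds hold for any $x^0$, and our examples use feasible points.

We call $k\ge1$ an *update time* if $\varepsilon_k<\varepsilon_{k-1}$; then $\varepsilon_k=\alpha\rho(x^k)$. The update times are $k_1<k_2<\cdots$, and $n(k)$ is the number of those not exceeding $k$. For an infinite run we write

$$\varepsilon_*=\lim\varepsilon_k,\qquad e_k=\varepsilon_k-\varepsilon_*,\qquad \Delta_k=\varepsilon_k-\varepsilon_{k+1},\qquad d_k=\|x^{k+1}-x^k\|.$$

The residual is

$$R(x,\varepsilon)=\operatorname{dist}\big(0,\ g(x)+\lambda_1w(x,\varepsilon)\,\partial\|x\|_1\big),\qquad R_k=R(x^k,\varepsilon_k).$$

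We measure complexity by

$$K(\delta)=\#\{k:R_k>\delta\}.$$

The stopping test $R_k\le\delta$ is met at some $k\le K(\delta)$.

A pair $(x,\varepsilon)$ with $\varepsilon>0$ is *critical* if $R(x,\varepsilon)=0$, or equivalently $T(x,\varepsilon)=x$.

**Definition.** A critical pair with $S=\operatorname{supp}x\neq\emptyset$ is *regular* if $|g_i(x)|<\lambda_1q\varepsilon^{q-1}$ for all $i\notin S$ and the Hessian

$$B=H_{SS}-D,\qquad D=\lambda_1q(1-q)\operatorname{diag}\big((|x_S|+\varepsilon\mathbf 1)^{q-2}\big),$$

is nonsingular. It is a *strict saddle* if $B$ has a negative eigenvalue.

## 3. Convergence and Complexity of Algorithm 1

Positive constants $c,C$, and those implied by $O(\cdot)$, may depend on the problem and the run, but not on $k$ or $\delta$. We use the following elementary fact several times. If $a_n\ge0$ and $a_{n+1}\le a_n-ca_n^\nu$, then $a_n$ decays geometrically when $\nu=1$, and $a_n=O(n^{-1/(\nu-1)})$ when $\nu>1$.

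**Lemma 1.** *Every run is bounded and satisfies*

$$L(x^k,\varepsilon_k)-L(x^{k+1},\varepsilon_{k+1})\ge\lambda_2d_k^2,\qquad 2\lambda_2d_k\le R_k. \tag{5}$$

*If $\varepsilon_*>0$, then for $k\ge1$,*

$$\Delta_k\le\alpha d_k,\qquad R_{k+1}\le Cd_k. \tag{6}$$

*Proof.* The first inequality is Lemma 2 of [4]. Indeed, up to an additive constant, the objective in (4) majorizes $L(\cdot,\varepsilon_k)$ and agrees with it at $x^k$. It is $2\lambda_2$-strongly convex, and $L$ increases with $\varepsilon$. Boundedness follows because $L\ge\lambda_2\|x\|^2$.

The objective in (4) has a subgradient of norm $R_k$ at $x^k$, so strong convexity gives the second inequality.

For $k\ge1$ we have $\varepsilon_k\le\alpha\rho(x^k)\le\alpha\rho(x^{k+1})+\alpha d_k$, whence $\Delta_k\le\alpha d_k$. The optimality condition for $x^{k+1}$ gives

$$R_{k+1}\le\lambda_1\|w(x^{k+1},\varepsilon_{k+1})-w(x^k,\varepsilon_k)\|\le C(d_k+\Delta_k).\qquad\square$$

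As in [4], we need a finiteness statement for critical points. We also need one on the surface $\varepsilon=\alpha\rho(x)$, where the updates take place. We use two standard facts [15]. A compact analytic subset of a domain in $\mathbb C^l$ is finite. Through every nonisolated point of a complex analytic set passes a nonconstant holomorphic disc contained in that set.

**Lemma 2.** (a) *Let $\tilde H$ be a real symmetric positive definite $l\times l$ matrix, $\lambda>0$, $a,a'\in\mathbb R^l$ and $1\le j\le l$. Every solution $y\in(0,\infty)^l$ of*

$$\tilde Hy+\lambda y^{q-1}=a+y_ja' \tag{7}$$

*is isolated.*

(b) *A compact subset of $\mathbb R^N\times(0,\infty)$ contains only finitely many critical pairs with a prescribed value of $\varepsilon$, and only finitely many with $\varepsilon=\alpha\rho(x)$.*

*Proof.* (a) Let $Z$ be the set of $(y,\omega)\in(\mathbb C\setminus\{0\})^l\times\mathbb C^l$ with

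$$\tilde Hy+\lambda\omega=a+y_ja',\qquad |\omega_i|=|y_i|^{q-1}\quad(1\le i\le l).$$

Multiplying the equation by $\bar y^T$ shows that $c\|y\|^2\le C\|y\|+\lambda\sum_i|y_i|^q$ when $y_j$ is bounded. Then $y$ is bounded, hence so is $\omega$, and hence each $|y_i|$ is bounded away from zero. Thus $Z\cap\{|y_j|\le t\}$ is compact for each $t$.

For $(y,\omega)\in Z$ consider the entire map

$$F_{y,\omega}(\zeta)=\tilde H(ye^\zeta)+\lambda\omega e^{(q-1)\zeta}-a-y_je^{\zeta_j}a',\qquad\zeta\in\mathbb C^l.$$

Each zero $\zeta$ gives a point $(ye^\zeta,\omega e^{(q-1)\zeta})\in Z$. Let $Z'$ consist of the points of $Z$ for which $0$ is a nonisolated zero. It suffices to prove that $Z'$ is empty.

The set $Z'$ is closed in $Z$. For if $0$ is an isolated zero, then $F_{y,\omega}$ has no zero on some small sphere, and the same holds for nearby parameters. Their zeros inside the sphere form a compact analytic set, which is finite.

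Suppose $Z'\ne\emptyset$. Choose a point of $Z'$ minimizing $|y_j|$ and, among such points, maximizing $\|y\|$. Let $\zeta(t)$ be a nonconstant holomorphic disc of zeros with $\zeta(0)=0$. The corresponding points of $Z$ all belong to $Z'$. The minimum modulus principle gives $\zeta_j\equiv0$. The subharmonic function $\sum_i|y_ie^{\zeta_i(t)}|^2$ then has a maximum at $t=0$, so it is constant. Its Laplacian $4\sum_i|y_ie^{\zeta_i}\zeta_i'|^2$ therefore vanishes, a contradiction.

(b) Fix a nonempty support $S$ and a diagonal matrix $\Sigma$ of signs. With $y=|x_S|+\varepsilon\mathbf 1$ and $\tilde H=\Sigma H_{SS}\Sigma$, the criticality equations on $S$ read

$$\tilde Hy+\lambda_1qy^{q-1}=\Sigma A_S^Tb+\varepsilon\tilde H\mathbf 1. \tag{8}$$

This has the form (7) if $\varepsilon$ is prescribed. It also has that form if $\varepsilon=\alpha|x_j|$, since then $\varepsilon=\alpha y_j/(1+\alpha)$. In both cases $y$ determines the pair. The solution set of (7) is closed and discrete in $(0,\infty)^l$, so it meets each compact set in finitely many points. $\square$

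Our first theorem needs no assumption on the data.

**Theorem 1.** *Algorithm 1 either stops after finitely many steps, or $\varepsilon_*>0$ and $x^k$ converges to a critical point $x^*$ of $L(\cdot,\varepsilon_*)$. In the second case there are $C,\gamma>0$ such that*

$$\|x^k-x^*\|+e_k\le C(1+n(k))^{-\gamma}\qquad\text{for all }k. \tag{9}$$

*Proof.* The vectors $g(x^k)$ are bounded. As in the support identification argument in [11], a sufficiently large weight $w_i(x^k,\varepsilon_k)$ therefore forces $x_i^{k+1}=0$.

Suppose the run is infinite and $\varepsilon_*=0$. At an update time $k$, at least $N-s$ indices satisfy $|x_i^k|+\varepsilon_k\le(1+1/\alpha)\varepsilon_k$. If $k$ is large, these entries vanish at the next step. The algorithm then stops, a contradiction. Hence every infinite run has $\varepsilon_*>0$.

By (5), $d_k\to0$, so every cluster point is a fixed point of $T(\cdot,\varepsilon_*)$. The cluster set is connected, and it is finite by Lemma 2. Thus $x^k\to x^*$.

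Estimate (9) is trivial if there are finitely many updates, so assume there are infinitely many. Write $z=(x,\varepsilon)$ and $z^*=(x^*,\varepsilon_*)$, and put

$$\Phi(z)=\|T(z)-x\|+\min\{|\varepsilon-\alpha\rho(x)|,\ |\varepsilon-\varepsilon_*|\}.$$

This function is continuous and subanalytic near $z^*$. By Lemma 2, $z^*$ is an isolated zero of it.

The Łojasiewicz inequality [16, Theorem 6.4] says the following. If $F_1,F_2$ are continuous subanalytic functions on a compact set and $F_2$ vanishes wherever $F_1$ does, then $|F_2|^\mu\le C|F_1|$ for some $\mu\ge1$. Hence

$$\|z-z^*\|^\mu\le C\Phi(z)\qquad\text{near }z^*. \tag{10}$$

Let $z^k=(x^k,\varepsilon_k)$ and $E_k=L(z^k)-L(z^*)$. Then $0\le E_k\le C\|z^k-z^*\|$. At an update time we have $\Phi(z^k)=d_k$. So (5) and (10) give, for large $n$,

$$E_{k_{n+1}}\le E_{k_n}-cE_{k_n}^{2\mu},\qquad e_{k_n}\le CE_{k_n}^{1/(2\mu)}.$$

Thus $E_{k_n}$ and $e_{k_n}$ are bounded by negative powers of $n$. For every $k\ge k_n$,

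$$\Phi(z^k)\le d_k+e_k\le CE_{k_n}^{1/2}+e_{k_n}.$$

A second application of (10) proves (9). $\square$

Next we count all iterations, including those between updates. The limit of an infinite run satisfies $\alpha\rho(x^*)\ge\varepsilon_*>0$, so $x^*\ne0$.

Through a regular pair $(x^*,\varepsilon_*)$ passes an analytic branch $\bar x(\varepsilon)$ of regular critical points with the same support. Put

$$\chi(\varepsilon)=\varepsilon-\alpha\rho(\bar x(\varepsilon)).$$

Suppose $\chi(\varepsilon_*)=0$, as is the case for a run with infinitely many updates. Immediately to the right of $\varepsilon_*$, the analytic functions $|\bar x_i|$ have a fixed order. So $\chi$ coincides there with an analytic function, which is not identically zero by Lemma 2. Consequently

$$\chi(\varepsilon_*+e)=\chi_0e^\nu+O(e^{\nu+1})\quad(e\downarrow0),\qquad\chi_0\neq0.$$

We call the positive integer $\nu$ the *contact order* of the pair.

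The following lemma adapts the usual cone function of a hyperbolic fixed point to a moving fixed point.

**Lemma 3.** *Suppose the limit of an infinite run is regular. Put $\xi_k=x^k-\bar x(\varepsilon_k)$ and $|\xi|^2=\xi^TH\xi$. For large $k$ we have $R_k\le C|\xi_k|$, and there are numbers $P_k,U_k$ such that*

$$|P_k|\le|\xi_k|,\qquad P_k-P_{k+1}\ge c|\xi_k|-C\Delta_k, \tag{11}$$

$$U_k-U_{k+1}\ge c|\xi_k|,\qquad c(|\xi_k|+e_k)\le U_k\le C(|\xi_k|+e_k). \tag{12}$$

*Proof.* By the strict inequalities in the definition of regularity, $x^k$ eventually has the support $S$ and the signs of $x^*$. Moreover, the components outside $S$ do not contribute to $R_k$. This gives $R_k\le C|\xi_k|$.

On $S$, the map $T$ is analytic near the limit, with $x$-derivative $M=H_{SS}^{-1}D$ at the limit. Since $\bar x(\varepsilon_k)$ is a fixed point of $T(\cdot,\varepsilon_k)$,

$$\xi_{k+1}=M\xi_k+o(|\xi_k|)+O(\Delta_k).$$

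The operator $M$ is self-adjoint for the inner product given by $H_{SS}$. Its eigenvalues are positive, and they differ from $1$ because $B$ is nonsingular.

Split $\xi=\xi^-+\xi^+$ according to the eigenvalues below and above $1$, and let $P(\xi)=|\xi^-|-|\xi^+|$. This function is Lipschitz and satisfies $P(\xi)-P(M\xi)\ge c|\xi|$. Hence $P_k=P(\xi_k)$ satisfies (11).

With the constant $C$ of (11), put $U_k=P_k+(C+1)e_k$. Then $U_k-U_{k+1}\ge c|\xi_k|+\Delta_k$ and $U_k\to0$. Summing from $k$ to infinity gives the lower bound for $U_k$. The upper bound is immediate. $\square$

**Theorem 2.** *Suppose the limit of an infinite run is regular.*

(a) *If there are finitely many updates, then $x^k$ converges R-linearly and $K(\delta)=O(\log(1/\delta))$.*

(b) *If there are infinitely many updates and the contact order is $\nu$, then, for some $\theta\in(0,1)$,*

$$\|x^k-x^*\|+e_k=O(\theta^{n(k)}),\qquad K(\delta)=O\big(\log^2(1/\delta)\big)\qquad\text{if }\nu=1,$$

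$$\|x^k-x^*\|+e_k=O\big(n(k)^{-1/(\nu-1)}\big),\qquad K(\delta)=O\big(\delta^{-1+1/\nu}\big)\qquad\text{if }\nu\ge2.$$

(c) *In* (b), *$n(k)$ may be replaced by $k$ if $\chi_0>0$ or if $x^*$ is a local minimizer of $L(\cdot,\varepsilon_*)$.*

*Proof.* We consider only large $k$. By (12), $\|x^k-x^*\|+e_k\le CU_k$.

(a) Here $e_k=0$, so (12) gives $U_{k+1}\le(1-c)U_k$.

(b) At an update time, $\chi(\varepsilon_k)=\alpha\rho(x^k)-\alpha\rho(\bar x(\varepsilon_k))$. Therefore

$$e_k^\nu\le C|\xi_k|. \tag{13}$$

Whenever (13) holds, (12) gives $U_{k+1}\le U_k-cU_k^\nu$. Since $U_k$ is nonincreasing, we obtain $U_{k_n}=O(\theta^n)$ for $\nu=1$ and $U_{k_n}=O(n^{-1/(\nu-1)})$ for $\nu\ge2$. This proves the error bounds.

To bound $K(\delta)$, it suffices to count the indices with $|\xi_k|>\delta$. Consider a phase $k_n\le k<k_{n+1}$, and put $\Omega_n=U_{k_n}-U_{k_{n+1}}$. Throughout the phase, $|P_k|\le|\xi_k|\le C\Omega_n$. If $k$ and $k+1$ both belong to it, then $\Delta_k=0$ and

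$$P_k-P_{k+1}\ge c|\xi_k|\ge c|P_k|.$$

Thus $P_k$ is nonincreasing within the phase. It contracts geometrically while positive, and its modulus grows geometrically while negative. At most $C(1+\log^+(C\Omega_n/\delta))$ indices therefore have $|P_k|>\delta$.

The remaining indices are consecutive. Omitting the last one, the sum of $|\xi_k|$ over them is at most $2\delta/c$. So only boundedly many of them have $|\xi_k|>\delta$.

If $C\Omega_n\le\delta$, the phase contributes nothing. In all cases it contributes at most $C\log(1+\Omega_n/\delta)$, and so

$$K(\delta)\le C+C\sum_n\log(1+C\Omega_n/\delta). \tag{14}$$

For $\nu=1$ we have $\Omega_n\le C\theta^n$, and the sum is $O(\log^2(1/\delta))$.

For $\nu\ge2$, the sum of $\Omega_n$ over $2^i\le n<2^{i+1}$ is at most $C2^{-i/(\nu-1)}$. By concavity, this block contributes at most

$$2^i\log\big(1+C2^{-i\nu/(\nu-1)}/\delta\big).$$

Choose $i_0$ with $2^{i_0}$ comparable to $\delta^{-1+1/\nu}$. The last expression is $O(2^i(1+i_0-i))$ for $i\le i_0$ and $O(2^{i_0-(i-i_0)/(\nu-1)})$ for $i>i_0$. The total is $O(2^{i_0})$.

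(c) It is enough to prove (13) for every large $k$. The inequality $\varepsilon_k\le\alpha\rho(x^k)$ gives $\chi(\varepsilon_k)\le C|\xi_k|$, which settles the case $\chi_0>0$.

Now let $\chi_0<0$ and let $x^*$ be a local minimizer. Then $B$ is positive definite, so $M$ is a contraction and $|x^{k+1}-\bar x(\varepsilon_k)|\le|\xi_k|$. Let $C_1$ be a Lipschitz constant of $\alpha\rho$ for $|\cdot|$. If $C_1|\xi_k|\le-\chi(\varepsilon_k)$, then

$$\alpha\rho(x^{k+1})\ge\alpha\rho(\bar x(\varepsilon_k))-C_1|\xi_k|\ge\varepsilon_k.$$

Thus $\varepsilon_{k+1}=\varepsilon_k$ and $|\xi_{k+1}|\le|\xi_k|$. By induction there is no further update, a contradiction. Hence $C_1|\xi_k|>|\chi(\varepsilon_k)|$, which gives (13). $\square$

We now show that the $\log^2$ bound is the generic one. "Almost every" refers to Lebesgue measure.

**Theorem 3.** *Fix $m,N,s,q$ and $\lambda_2$.*

(a) *For each $\lambda_1>0$ and almost every $(A,b)$ there are finite sets $\mathcal A\subset(0,1)$ and $\mathcal E\subset(0,\infty)\setminus\{1\}$, independent of $\alpha$ and $x^0$, with the following property. If $\alpha\notin\mathcal A$, then every infinite run satisfies*

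$$K(\delta)=O\big(\log^2(1/\delta)\big), \tag{15}$$

*unless $\varepsilon_k$ is eventually equal to an element of $\mathcal E$.*

(b) *For almost every $(A,b)$ the following holds for every $x^0$. For almost every $\lambda_1>0$ and all but countably many $\alpha$, the run from $x^0$ stops or satisfies* (15).

*Proof.* (a) Fix a nonempty support $S$ and signs $\eta\in\{\pm1\}^S$. On the set of pairs with this support and these signs, consider

$$G=g_S(x)+\lambda_1\eta\,w_S(x,\varepsilon),\qquad G_i^\pm=g_i(x)\pm\lambda_1q\varepsilon^{q-1}\quad(i\notin S).$$

At a zero of $G$ we have $Ax\ne b$, because $2\lambda_2x_i$ and $\eta_iw_i$ have the same sign. Varying $A$ by $\dot A$ and $b$ by $\dot Ax$ changes $g(x)$ by $\dot A^T(Ax-b)$, which can be any vector.

The parametric transversality theorem [17] therefore applies. For almost every $(A,b)$, zero is a regular value of $G$, of each $(G,G_i^\pm)$, and of their restrictions to $\varepsilon=1$. Then $\Gamma=G^{-1}(0)$ is a one-dimensional analytic manifold. There are three kinds of exceptional points on $\Gamma$:

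1. zeros of some $G_i^\pm$;
2. critical points of $\varepsilon|_\Gamma$, which are exactly the points where $B=\partial_xG$ is singular;
3. critical points of $(\varepsilon/|x_j|)|_\Gamma$ for some $j\in S$.

Points of the first kind are isolated by transversality. By Lemma 2(a) and (8), neither $\varepsilon$ nor $\varepsilon/|x_j|$ is constant on a component of $\Gamma$. By analyticity, points of the other two kinds are isolated as well.

The exceptional set is thus countable. It is definable in the real exponential field, which is o-minimal [18], so it is finite. No point of the first two kinds has $\varepsilon=1$, by the regularity of the restricted maps.

Taking all $S$ and $\eta$, let $\mathcal E$ collect the values of $\varepsilon$ at points of the first two kinds. Let $\mathcal A$ collect the values in $(0,1)$ of the functions $\varepsilon/|x_j|$ at all exceptional points.

A limit with $\varepsilon_*\notin\mathcal E$ is regular, so Theorem 2(a) covers the runs with finitely many updates. If there are infinitely many updates and $\alpha\notin\mathcal A$, then the limit is not exceptional, so it is again regular. To the right of $\varepsilon_*$ we have $\chi=|\bar x_j|\,(\varepsilon/|\bar x_j|-\alpha)$ for some $j$, and this function has a simple zero. Theorem 2(b) applies with $\nu=1$.

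(b) By Fubini's theorem, for almost every $(A,b)$ the transversality conditions in (a) hold for almost every $\lambda_1$. We may also assume that all entries of all the vectors

$$\hat x^S=H_{SS}^{-1}A_S^Tb$$

differ from $0$ and $\pm1$, since each entry is a nonconstant rational function of $(A,b)$.

Fix $x^0$. Consider an itinerary of a run up to an update time $k$. It records, for $1\le t\le k$, the sign vector $\eta^t$ and the support $S_t$ of $x^t$. It also records whether $\varepsilon_t=\varepsilon_{t-1}$ or $\varepsilon_t=\alpha\eta_j^tx_j^t$, and with which $j$. There are countably many itineraries. Given one of them, the iterates obey

$$x^{t+1}_S=\hat x^S-\lambda_1qH_{SS}^{-1}\big(\eta_S^{t+1}(y_S^t)^{q-1}\big),\qquad S=S_{t+1}, \tag{16}$$

where $y^0=|x^0|+\mathbf 1$ and $y^t=\eta^tx^t+\varepsilon_t\mathbf 1$. These formulas define $\varepsilon_k$ as an analytic function of $(\lambda_1,\alpha)$ on the open set where all the successive bases $y_i^t$ are positive.

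We claim that $\partial_\alpha\varepsilon_k$ does not vanish identically on any nonempty open subset. Suppose it vanishes near $(\lambda^0,\alpha^0)$.

At $\lambda_1=0$, formula (16) gives $x^t_{S_t}=\hat x^{S_t}$, whatever branches of the powers are used. There the bases are affine functions of $\alpha$, and none is identically zero by our assumption on $\hat x^S$. Moving $\alpha^0$ slightly, we may assume that none vanishes at $\alpha^0$.

We now continue the recursion analytically in $\lambda_1$ along a complex path from $\lambda^0$ to $0$, keeping $\alpha$ near $\alpha^0$. Such a path exists by induction on $t$. Once $x^t$ and $\varepsilon_t$ have been continued, the bases $y_i^t$ are analytic along the path and nonzero at both ends. A small deformation of the path avoids their finitely many zeros, and then the next step can be continued.

The identity $\partial_\alpha\varepsilon_k=0$ persists along the path. At $\lambda_1=0$ it says that $\pm\hat x_j^{S_k}=0$, a contradiction. This proves the claim.

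It follows that, for almost every $\lambda_1$ and every itinerary, $\alpha\mapsto\varepsilon_k$ is nonconstant on each interval of its domain. It therefore takes values in $\mathcal E$ for only countably many $\alpha$. An infinite run with finitely many updates has $\varepsilon_*=1\notin\mathcal E$, or else $\varepsilon_*=\varepsilon_k$ at its last update. Part (a) completes the proof. $\square$

For the lower bounds we construct problems on which Algorithm 1 follows a simple recursion.

**Lemma 4.** *Let $q$, $s$ and $\alpha_0\in(0,1)$ be given, and let $(a_1,a_2)$ be $(7,1)$ or $(3/2,0)$. There exist $m$, $N=2m$, $\lambda_1,\lambda_2>0$ and an open set of triples $(A,b,\alpha)$, containing a triple with $\alpha=\alpha_0$, on which the following statements hold.*

(a) *There is a regular strict saddle $(x^*,\varepsilon_*)$ with support $S=\{1,\dots,m\}$, with $\varepsilon_*=\alpha\rho(x^*)<1$, and with contact order one. Every $x_S$ has a unique feasible completion.*

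(b) *There are linear coordinates $(u,v,h)\in\mathbb R\times\mathbb R\times\mathbb R^{m-2}$ for $x_S-x_S^*$ with the following property. Put $e=\varepsilon-\varepsilon_*$, and call $(x,\varepsilon)$ admissible if $x$ is feasible or supported in $S$, and*

$$0<e\le1-\varepsilon_*,\qquad |u|\le10e,\qquad|v|\le10e,\qquad\|h\|\le e.$$

*For an admissible pair, $x'=T(x,\varepsilon)$ is supported in $S$, and each of*

$$u'-(2u-a_1e),\qquad v'+a_2e,\qquad h',\qquad \alpha\rho(x')-\varepsilon_*-\big(2u-(a_1+a_2)e\big) \tag{17}$$

*has norm at most $10^{-4}e$.*

*Proof.* We first work in $\mathbb R^m$, with $\alpha=\alpha_0$ and $\lambda_1=\varepsilon_*=1$. Let $j=s+1$ and $x_i^*=j/(\alpha i)$. The entries of $x^*$ are distinct and $\alpha\rho(x^*)=\alpha x_j^*=1$. These choices determine $D$. Put

$$\Theta=\alpha(D/D_{jj})^{1/2},\qquad p=\Theta\mathbf 1,\qquad\tau=10^{-6}.$$

Then $p_j=\alpha$ and $p_i\ge\alpha$ for $i\ge j$, so $\|p\|\to\infty$ as $m\to\infty$.

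For large $m$ there are orthonormal vectors $\phi_1,\phi_2$ such that

$$(\phi_1)_j=(\phi_2)_j=\tfrac12,\qquad\phi_1^Tp=-a_1,\qquad\phi_2^Tp=-2a_2/\tau.$$

Indeed, these conditions prescribe their projections onto the plane spanned by $p$ and the $j$-th coordinate vector. The Gram matrix of the projections tends to $\frac14\mathbf 1\mathbf 1^T$, whose norm is $1/2$. The projections can therefore be completed to an orthonormal pair in two further dimensions.

Let $Q$ be symmetric, with eigenvalue $2$ on $\phi_1$, eigenvalue $\tau$ on $\phi_2$, and eigenvalue $\tau/(1+\|p\|)$ on their orthogonal complement. Put $H_1=D^{1/2}Q^{-1}D^{1/2}$. Choose $\lambda_2>0$ with $H_1-2\lambda_2I$ positive definite, and define $A_1$ and $b$ by

$$A_1=(H_1-2\lambda_2I)^{1/2},\qquad A_1^Tb=H_1x^*+q(x^*+\mathbf 1)^{q-1}.$$

Then $(x^*,1)$ is critical for the data $(A_1,b)$. Its Hessian $B=D^{1/2}(Q^{-1}-I)D^{1/2}$ is nonsingular and has a negative eigenvalue.

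In the variable $y=\Theta(x-x^*)$, the iteration near this pair is

$$y'=Q(y+ep)+O(\|y\|^2+e^2),\qquad\alpha\rho(x')-\varepsilon_*=y_j'.$$

Let $u=\frac12\phi_1^Ty$ and $v=\frac12\phi_2^Ty$, and let $h$ be the component of $y$ orthogonal to $\phi_1,\phi_2$. Then $y_j$ differs from $u+v$ by at most $\|h\|$. The linear part of the iteration satisfies

$$u'=2u-a_1e,\qquad v'=\tau v-a_2e,\qquad\|h'\|\le\tau e\quad\text{when }\|h\|\le e.$$

Hence, for some small $\bar e>0$, the four quantities in (17) are at most $5\cdot10^{-5}e$ whenever $0<e\le\bar e$ and $u,v,h$ obey the stated bounds.

The fixed point of the linear part with $e=1$ has $u=a_1$, $v=-a_2/(1-\tau)$ and $\|h\|\le2\tau$. So $\chi'(\varepsilon_*)$ is within $10^{-5}$ of $1-a_1+a_2$, and is nonzero.

Now take $A=[A_1\ \ \sigma I]$ with $\sigma>0$ small. Feasible completions of the vectors under consideration have size $O(1/\sigma)$. The weights of the last $m$ coordinates are therefore at least $c\sigma^{1-q}$. At the point $(x_S',0)$ given by the $m$-dimensional iteration, the corresponding entries of $g$ are $O(\sigma)$. For small $\sigma$, this point solves (4), with strict inequalities outside $S$. Likewise, $(x^*,0)$ gives a regular pair.

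The substitution

$$(x,\varepsilon,b,\lambda_1)\mapsto(\kappa x,\kappa\varepsilon,\kappa b,\kappa^{2-q}\lambda_1)$$

preserves the iteration. Apply it with $\kappa=(1+\bar e/2)^{-1}$. Then $1-\varepsilon_*$ is half of the rescaled $\bar e$.

Finally, regularity and $\chi'(\varepsilon_*)\ne0$ allow the implicit function theorem to continue the pair, subject to $\varepsilon_*=\alpha x_j^*$, under small changes of $(A,b,\alpha)$. The first derivatives of the iteration at the pair vary continuously, and its second derivatives remain bounded. Thus (17) persists with the bound $10^{-4}e$, as do all the strict inequalities used above. $\square$

**Theorem 4.** *Let $q$, $s$ and $\alpha_0\in(0,1)$ be given. There exist $m<N$, $\lambda_1,\lambda_2>0$ and an open set of triples $(A,b,\alpha)$, containing one with $\alpha=\alpha_0$, such that each of these problems has a regular pair $(x^*,\varepsilon_*)$ of contact order one with properties* (a) *and* (b).

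(a) *Some feasible starting point gives a run converging to this pair with*

$$R_k\ge\exp(-C\sqrt k)\qquad(k\ge1).$$

*Thus $K(\delta)\ge c\log^2(1/\delta)$ for small $\delta$. The same lower bound holds for the first $k\ge1$ with $R_k\le\delta$.*

(b) *For every positive sequence $\delta_k\to0$, some feasible starting point gives a run converging to this pair with $\|x^k-x^*\|\ge\delta_k$ for all large $k$.*

*There is a second such open family of problems with the following property.*

(c) *Every starting point in a nonempty open subset of $\{x:Ax=b\}$ gives a run converging to a strict saddle.*

*Proof.* Apply Lemma 4 with $(a_1,a_2)=(7,1)$, and write $t=u/e$. By (3) and (17), a step from an admissible pair satisfies

$$\frac{e'}e=\min\{1,\ 2t-8+\beta_1\},\qquad\frac{u'}e=2t-7+\beta_2,\qquad|\beta_1|,|\beta_2|\le10^{-4}.$$

Consider the disjoint intervals $I_0=[5,8]$ and $I_1=[65/16,\,17/4]$, both contained in $[4,8]$.

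- If $t\in I_0$, then $e'=e$. At the left and right endpoints, $t'$ is within $0.1$ of $3$ and $9$, respectively.
- If $t\in I_1$, then $0.12\le e'/e\le0.51$. At the left and right endpoints, $t'$ is within $0.1$ of $9$ and $3$, respectively.

In both cases $2.9\le t'\le9.1$, $|v'|\le10e'$ and $\|h'\|\le e'$. The new pair is therefore admissible.

Take the feasible starting points with $v_0=0$, $h_0=0$ and $t_0\in[4,8]$. We claim that for every binary sequence $(\omega_k)$, some $t_0$ gives $t_k\in I_{\omega_k}$ for all $k$. The proof is the nested interval argument of one-dimensional dynamics [19].

Suppose $J_k$ is a compact interval of values of $t_0$ on which these conditions hold up to time $k$, and which $t_k$ maps onto $I_{\omega_k}$. We may take $J_0=I_{\omega_0}$. The function $t_{k+1}$ is continuous on $J_k$, and it takes values below $4$ and above $8$. Some compact subinterval $J_{k+1}$ is therefore mapped exactly onto $I_{\omega_{k+1}}$. Any point of $\bigcap_kJ_k$ proves the claim.

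For this run, $n(k)$ is the number of ones among $\omega_0,\dots,\omega_{k-1}$. For $k\ge1$,

$$0.12^{\,n(k)}e_0\le e_k\le0.51^{\,n(k)}e_0,\qquad ce_k\le\|x^k-x^*\|\le Ce_k. \tag{18}$$

The run thus converges to $(x^*,\varepsilon_*)$ whenever the sequence contains infinitely many ones.

(a) Put the ones at the positive perfect squares. Given $k\ge1$, let $i=\lceil\sqrt k\,\rceil$, so that $0\le i^2-k\le2i$. By (6) and (18),

$$\alpha d_{i^2}\ge\Delta_{i^2}\ge0.49\,e_{i^2}\ge c\,0.12^{\,i}.$$

By (5) and (6), $d_{l+1}\le Cd_l$ for all $l\ge1$, and we may take $C\ge1$. Hence

$$R_k\ge2\lambda_2d_k\ge cC^{-2i}\,0.12^{\,i}\ge\exp(-C'\sqrt k).$$

(b) For each $i$, place the $i$-th one beyond the time after which $\sqrt{\delta_k}\le0.12^{\,i}$ always holds. Then (18) gives $\|x^k-x^*\|\ge c\sqrt{\delta_k}\ge\delta_k$ for all large $k$.

(c) Apply Lemma 4 with $(a_1,a_2)=(3/2,0)$. Let a pair be admissible with $t\in[0.9,1.1]$. Both $e'/e$ and $u'/e$ are within $10^{-4}$ of $2t-3/2$. It follows that $0.29\le e'/e\le0.71$ and $t'\in[0.9,1.1]$, and the new pair is admissible.

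Every feasible start with $0.9<t_0<1.1$, $|v_0|<10e_0$ and $\|h_0\|<e_0$ therefore converges to the strict saddle $(x^*,\varepsilon_*)$. These starts form a nonempty open subset of $\{x:Ax=b\}$. $\square$

The problems in Theorem 4(a) form an open set, and the runs constructed there have infinitely many updates. Hence the exponent $2$ cannot be lowered in Theorem 2(b) or Theorem 3(a). By Theorem 4(b), the number of updates in (9) cannot in general be replaced by the number of iterations, even at a regular limit.

## 4. Conclusion

We have made the convergence theorem of [4] quantitative for every real $q\in(0,1)$, without changing the algorithm. Every run stops or converges, and its error is bounded by a negative power of the number of updates of the smoothing parameter. For generic problems, the number of iterations with residual above $\delta$ is $O(\log^2(1/\delta))$, apart from runs whose smoothing parameter settles at one of finitely many values. This order is attained on an open set of problems. The adaptive rule can also cause arbitrarily slow convergence to a nondegenerate critical point, and it can make a strict saddle attract an open set of starting points.

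Our constants depend on the run, and at a nonregular limit we prove only Theorem 1. The starting points in Theorem 4(a) and (b) are specially chosen. Whether a bound smaller than $\log^2(1/\delta)$ holds for almost every starting point remains open.
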